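\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bk}{\bar\kappa}

\title{Asymptotically efficient prediction for reversible\\ Ornstein--Uhlenbeck processes in high dimension}
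\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Ornstein--Uhlenbeck process in $\R^d$ is observed continuously up to time $T$ and forecast at a fixed horizon, with $d/T\to\gamma\in(0,\infty)$. The diffusion matrix is the identity. The unknown drift matrix is symmetric, with eigenvalues bounded away from zero and infinity and a limiting spectral distribution. We find the exact limit of the minimax risk, among all predictors, over the drifts with a given spectrum. It is attained without knowledge of the spectrum by computing principal components and forecasting each of them from its own past. We prove a convolution theorem, and show that a predictor can beat the bound by a fixed amount only for a fraction $e^{-cd^2}$ of the eigenbases. Unless the limiting spectrum is a single point, the bound is strictly below the minimax risk for estimating the regression function. The equivalence of these two problems, on which the theory in fixed dimension rests, therefore fails.
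\end{abstract}

\section{Introduction}

\subsection{Background}

A statistical predictor has to learn a parameter and to forecast from one and the same path. For regular models of fixed dimension, \citet{bosq2012} and \citet{onzon2013} obtained a theory of asymptotic efficiency by separating the two tasks. Let $r(x,\theta)=\E_\theta(X_{T+h}\mid X_T=x)$. In a locally asymptotically normal family, the convolution theorem \citep{hajek1970} shows that the quadratic error of estimation of this regression function (QER) is, for regular estimators, asymptotically at least
\[
\frac1T\int \big(\mathrm J_\theta r(x,\theta)\big)\,I(\theta)^{-1}\big(\mathrm J_\theta r(x,\theta)\big)'\,d\mu_\theta(x).
\]
Here $\mathrm J_\theta$ is the Jacobian, $I(\theta)$ the Fisher information and $\mu_\theta$ the stationary law. Under mixing and moment conditions, the quadratic error of prediction (QEP) of a plug-in predictor $r(X_T,\widehat\theta_T)$ is equivalent to its QER. Efficient prediction is thus reduced to efficient estimation. The main example of \citet{onzon2013} is a bivariate Ornstein--Uhlenbeck process with symmetric drift. \citet{ing2003} proved a similar equivalence for autoregressions of slowly growing order.

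We ask what replaces this theory when the dimension $d$ of that example is proportional to $T$. There are then about $d^2/2$ unknown parameters, and the local quadratic expansion of the likelihood no longer describes the problem.

Work on high-dimensional Ornstein--Uhlenbeck processes has mostly concerned rates of estimation under sparsity \citep{gaiffas2019,ciolek2020}. In the proportional regime, \citet{dicker2012} found exact minimax risks for regression with independent observations. \citet{atanasov2024} computed the risk of ridge regression with an exogenous, serially correlated design. They observed that a test point correlated with the sample is easier to predict, but did not seek bounds valid for all predictors. The closest optimality theory is that of \citet{ledoit2011} for covariance matrices, surveyed by \citet{bun2017}. There, an equivariant estimator is diagonal in the basis of sample eigenvectors, and a lower bound comes from an oracle that picks the best diagonal. This argument gives nothing for a forecast, since almost surely any vector is the image of $X_T$ under some such diagonal matrix.

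The procedure that we prove efficient is familiar in practice. \citet{hyndman2007}, among others, forecast principal components by separate univariate models. As \citet{aue2015} point out, this ignores the lagged correlations between components. In our model these correlations are present, but we show that asymptotically no predictor can exploit them.

\subsection{Notations}

The transpose of $A$ is $A'$. We write $|x|$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$, $\|A\|_1$ for the operator, Frobenius and trace norms. Symmetric matrices are compared in the L\"owner order.

Relative entropy is denoted by $D(\cdot\|\cdot)$. We freely use its chain rule, its convexity, its decrease under measurable maps, and its superadditivity when the second argument is a product measure. We also use the inequality of \citet{talagrand1996}: for any law $\Pi$ on $\R^d$, there is a coupling of $Y\sim\Pi$ and $Z\sim\cN(0,\Id)$ such that
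\begin{equation}\label{talagrand}
|\E Y-z|^2\leqslant \E|Y-z-V^{1/2}Z|^2\leqslant 2\|V\|\,D\big(\Pi\,\|\,\cN(z,V)\big).
\end{equation}

The letter $K$ stands for constants depending only on the numbers $a,b,h,\gamma$ introduced below. Constants $K_\tau$ may also depend on a time step $\tau$. Limits are taken as $d\to\infty$ unless stated otherwise, and all results hold along subsequences.

\subsection{Model and problem}

Let $(X_t,\,t\geqslant0)$ be the stationary solution in $\R^d$ of
\begin{equation}\label{sde}
dX_t=-QX_t\,dt+dW_t,
\end{equation}
where $W$ is a standard Wiener process and $Q$ is unknown, symmetric and positive definite. The stationary law is $\mu_Q=\cN(0,(2Q)^{-1})$. We observe $X_{(T)}=(X_t,\,0\leqslant t\leqslant T)$ and forecast $X_{T+h}$, for a fixed $h>0$.

A predictor $p$ is any measurable function of $X_{(T)}$ with values in $\R^d$. An estimator $r$ of the regression function is any measurable function of $X_{(T)}$ and $x\in\R^d$ with values in $\R^d$. A predictive distribution $\Pi$ is any law on $\R^d$ depending measurably on $X_{(T)}$. The QEP, the QER and the entropy risk, each taken per coordinate, are
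\begin{align*}
R_T(p,Q)&=d^{-1}\,\E_Q\big|p-e^{-hQ}X_T\big|^2,\\
\rho_T(r,Q)&=d^{-1}\,\E_Q\int\big|r(x)-e^{-hQ}x\big|^2\,d\mu_Q(x),\\
L_T(\Pi,Q)&=d^{-1}\,\E_Q\, D\big(\P_Q(X_{T+h}\in\cdot\mid X_T)\,\big\|\,\Pi\big).
\end{align*}

\begin{assumption}\label{hyp}
The time $T=T_d$ satisfies $d/T\to\gamma\in(0,\infty)$. The matrix $Q_d$ is symmetric, its eigenvalues $q_1,\dots,q_d$ lie in a fixed interval $[a,b]\subset(0,\infty)$, and their empirical distribution converges weakly to a law $F$.
\end{assumption}

This assumption is in force throughout, except in Corollary~\ref{cor-minimax}. The role of a neighbourhood of the parameter is played by the orbit
\[
\cO_d=\{OQ_dO'\,:\ O\text{ orthogonal}\}.
\]
Let $H_d$ be the uniform law on $\cO_d$, that is, the image of Haar measure. We call a sequence of priors $\pi_d$ on $\cO_d$ \emph{diffuse} if $D(\pi_d\|H_d)=o(d^2)$.

The bounds involve a univariate prediction problem. For a probability measure $\nu$ on $[a,b]$, consider the centered stationary Gaussian process $\xi$ with covariance
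\[
c_\nu(t)=\int\frac{e^{-q|t|}}{2q}\,\nu(dq).
\]
A \emph{filter} is a finite sum $\alpha(\xi)=\sum_k\alpha_k\xi_{-s_k}$ with lags $s_k\geqslant0$. Its error $\E(\xi_h-\alpha(\xi))^2$ equals $\int e_\alpha\,d\nu$, where $e_\alpha(q)$ is the error for $\nu=\delta_q$. Put
\[
v(\nu)=\inf_\alpha\int e_\alpha\,d\nu,\qquad w(\nu)=c_\nu(0)-\frac{c_\nu(h)^2}{c_\nu(0)}.
\]
Thus $v$ is the Wiener--Kolmogorov error of prediction from the whole past, and $w$ is the same infimum over filters with the single lag $0$. We have $v(\delta_q)=w(\delta_q)=(1-e^{-2hq})/(2q)$ and $v(\delta_b)\leqslant v\leqslant w\leqslant 1/(2a)$.

Each of the functionals $\Psi=v,\ w,\ \log v$ can be written as
\begin{equation}\label{inf}
\Psi(\nu)=\inf_{k\geqslant1}\int e_k\,d\nu,\qquad e_k\text{ continuous on }[a,b].
\end{equation}
To see this, take rational lags and coefficients, and use $\log t=\inf_{s>0}(\log s-1+t/s)$. In particular these functionals satisfy Jensen's inequality for concave functions.

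\subsection{Summary of the results}

Write the sample covariance matrix in an orthonormal eigenbasis,
\[
C_T=\frac1T\int_0^TX_tX_t'\,dt=\sum_{i=1}^dx_iu_iu_i'.
\]
Define probability measures $\nu_i$ by $\int\varphi\,d\nu_i=u_i'\varphi(Q)u_i$. In Section~\ref{sec-bounds} we first check that
\[
\widehat\kappa_T=\frac1d\sum_{i=1}^d\delta_{x_i}\otimes\nu_i
\]
converges to a measure $\kappa(dx,dq)=\bk(dx)\,\kappa_x(dq)$. This measure is determined by $\gamma$ and $F$ through equation \eqref{dyson}. Put
\[
\Delta(\Psi)=\int\Psi(\kappa_x)\,\bk(dx)-\int\Psi(\delta_q)\,F(dq),
\]
and
\[
R^*=\Delta(v),\qquad L^*=\tfrac12\Delta(\log v),\qquad \rho^*=\Delta(w).
\]
Our main result (Theorems~\ref{thm-lower} and~\ref{thm-upper}) is that, under Assumption~\ref{hyp},
\begin{equation}\label{main}
\inf_p\sup_{Q\in\cO_d}R_T(p,Q)\longrightarrow R^*,\qquad
\inf_\Pi\sup_{Q\in\cO_d}L_T(\Pi,Q)\longrightarrow L^*.
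\end{equation}
No regularity, linearity or equivariance is required of the predictors, and the lower bounds hold on average under every diffuse sequence of priors. Both limits are attained by univariate autoregressions of the principal components. The procedure uses none of $a$, $b$, $F$.

In Section~\ref{sec-limits} we also prove a convolution theorem (Theorem~\ref{thm-conv}). We then show that the minimax QER tends to $\rho^*$, and that
\[
0<R^*<\rho^*\quad\text{unless $F$ is a point mass}
\]
(Theorem~\ref{thm-gap}). The reason for the gap is that each sample eigenvector mixes eigenvectors of $Q$ with different relaxation rates. Although $X$ is Markov, its empirical principal components are not, and their recent past improves the forecast.

The lower bound uses the fact that, up to boundary terms, the likelihood depends on the path only through $C_T$. This requires a symmetric drift and continuous observation. We do not treat non-reversible or discretely sampled processes.

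\section{Asymptotic bounds for prediction}\label{sec-bounds}

\subsection{Principal components and spherical integrals}

We begin with the limit of $\widehat\kappa_T$. Equation \eqref{dyson} is of the type known for Gram matrices with a variance profile \citep{hachem2007}. We include a proof, by the standard method, because our matrix has infinitely many columns. Note that the law of $\widehat\kappa_T$ is the same for all $Q\in\cO_d$.

\begin{proposition}\label{prop-kappa}
All moments of $\|C_T\|$ are bounded, and $\P(\|C_T\|>M)\to0$ for some $M=M(a,\gamma)$. The measure $\widehat\kappa_T$ converges weakly, in probability, to a deterministic probability measure $\kappa$ on $[0,M]\times[a,b]$ with second marginal $F$. It is characterized by
\[
\int\frac{\varphi(q)}{x+\lambda}\,\kappa(dx,dq)=\int\varphi\, g\,dF
\]
for all continuous $\varphi$ and all large $\lambda$, where $g:[a,b]\to[0,1/\lambda]$ is the unique continuous solution of
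\begin{equation}\label{dyson}
\frac1{g(q)}=\lambda+\frac1{2\pi}\int_\R\frac{d\omega}{(q^2+\omega^2)(1+\zeta(\omega))},
\qquad
\zeta(\omega)=\gamma\int\frac{g(q)}{q^2+\omega^2}\,F(dq).
\end{equation}
\end{proposition}

\begin{proof}
For a unit vector $u$, the covariance operator of $(u'X_t)$ on $L^2[0,T]$ has norm at most $a^{-2}$ and trace at most $T/(2a)$. Hence $\E\exp(a^2Tu'C_Tu/4)\leqslant e^{aT/4}$. A $\frac14$-net of the sphere gives
\[
\P(\|C_T\|>t)\leqslant 9^d\exp(aT/4-a^2Tt/8),
\]
which proves the first assertion.

Take $Q$ diagonal. The process $X^\circ_t=X_t+e^{-tQ}(\Id-e^{-TQ})^{-1}(X_T-X_0)$ solves \eqref{sde} and satisfies $X_0^\circ=X_T^\circ$. Its Fourier coefficient at $\omega_k=2\pi k/T$ is therefore $(Q+i\omega_k)^{-1}$ times that of $dW$. In the real Fourier basis, its sample covariance becomes
\[
C^\circ=\frac1T\sum_{k\in\mathbb Z}z_kz_k',\qquad z_k\sim\cN\big(0,(Q^2+\omega_k^2)^{-1}\big)\text{ independent}.
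\]
Since $\E\int_0^T|X_t-X_t^\circ|^2dt=O(d)$, the Cauchy--Schwarz inequality gives $\E\|C_T-C^\circ\|_1=O(\sqrt d)$. So it is enough to find the limit of $d^{-1}\tr(\varphi(Q)G)$, where $G=(C^\circ+\lambda)^{-1}$.

Let $G_k$ be this resolvent with $z_k$ removed. Put $s_k=(a^2+\omega_k^2)^{-1}$, so that $\sum s_k=O(T)$. For a deterministic matrix $A$ we have $|\tr A(G-G_k)|\leqslant\|A\|\,|z_k|^2/(T\lambda^2)$. By the Efron--Stein inequality, $\operatorname{Var}(\tr AG)=O(d\|A\|^2)$. Set
\[
g_j=\E G_{jj},\qquad \zeta_d(\omega)=\frac1T\sum_{j}\frac{g_j}{q_j^2+\omega^2}.
\]
Given $G_k$, the variance of $z_k'G_kz_k/T$ is $O(1/d)$. It follows that $z_k'G_kz_k/T-\zeta_d(\omega_k)$ is $O(d^{-1/2})$ in $L^2$, uniformly in $k$.

Now take the expected $(j,j)$ entry of the identity
\[
\lambda G+\frac1T\sum_k\frac{G_kz_kz_k'}{1+z_k'G_kz_k/T}=\Id .
\]
The entry $(G_kz_kz_k')_{jj}$ has $L^2$ norm $O(s_k)$ and mean $\E(G_k)_{jj}/(q_j^2+\omega_k^2)$. Also $0\leqslant\E(G_k-G)_{jj}\leqslant\E(G_kz_k)_j^2/T=O(1/T)$. Thus, uniformly in $j$,
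\[
g_j\Big(\lambda+\frac1T\sum_k\frac1{(q_j^2+\omega_k^2)(1+\zeta_d(\omega_k))}\Big)=1+O(d^{-1/2}).
\]
The $\zeta_d$ are uniformly bounded and uniformly Lipschitz. Let $\zeta$ be a locally uniform limit along a subsequence, and define $g$ by the first equation of \eqref{dyson}. Then $\max_j|g_j-g(q_j)|\to0$ along the subsequence, and the second equation follows.

The map on functions $g$ defined by \eqref{dyson} has Lipschitz constant at most $\gamma/(2a^3\lambda^2)$ in the uniform norm. For large $\lambda$ the solution is therefore unique, and $d^{-1}\tr(\varphi(Q)G)\to\int\varphi g\,dF$ in $L^2$. The functions $\varphi(q)/(x+\lambda)$ span a dense subspace of $C([0,M]\times[a,b])$, which completes the proof.
\end{proof}

By the formulas of Girsanov and It\^o, the likelihood of $X_{(T)}$ with respect to a measure free of $Q$ is
\begin{equation}\label{lik}
\det(Q)^{1/2}\exp\Big\{\frac T2\tr Q-\frac12\big(X_0'QX_0+X_T'QX_T\big)-\frac T2\tr(Q^2C_T)\Big\}.
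\end{equation}
Averaging over the orbit leads to the spherical integral
\[
\Phi(B)=\log\int\exp\big\{-\tfrac12\tr(Q^2B)\big\}\,H_d(dQ),\qquad B\text{ symmetric}.
\]
The function $\Phi$ is convex and invariant under orthogonal conjugation. It satisfies
\begin{equation}\label{lip}
|\Phi(B_1)-\Phi(B_2)|\leqslant\tfrac12b^2\|B_1-B_2\|_1.
\end{equation}
The asymptotics of \citet{guionnet2002} describe such integrals up to $o(d^2)$. A stretch of path of bounded length changes $\Phi(TC_T)$ by only $O(d)$, so we need finer information. The next lemma says that the change is determined, up to a small multiple of $d$, by finitely many quadratic forms in the perturbation.

\begin{lemma}\label{lem-spherical}
Let $n\geqslant1$, $M_1>0$ and $\delta>0$. There are $j_0$ and $\eta>0$, depending only on $n,M_1,\delta,b$, with the following property. Let $0\leqslant C\leqslant M_1\Id$, and let $U,V$ be $d\times n$ matrices with $\|U\|^2,\|V\|^2\leqslant M_1$. If $\|U'C^jU-V'C^jV\|\leqslant\eta$ for $0\leqslant j\leqslant j_0$, then
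\[
\big|\Phi(T(C+UU'))-\Phi(T(C+VV'))\big|\leqslant\delta T.
\]
\end{lemma}

\begin{proof}
Let $B,\widetilde B$ be symmetric, with eigenvalues $\beta_i,\widetilde\beta_i$ in decreasing order. As a function of the eigenvalues, $\Phi$ is smooth, symmetric and convex. Its partial derivatives $\Phi_i$ at $\beta$ therefore satisfy $0\geqslant\Phi_1\geqslant\dots\geqslant\Phi_d\geqslant-b^2/2$. Convexity and summation by parts give
\[
\Phi(B)-\Phi(\widetilde B)\leqslant\sum_i\Phi_i\,(\beta_i-\widetilde\beta_i)\leqslant b^2\max_k\Big|\sum_{i\leqslant k}(\beta_i-\widetilde\beta_i)\Big|.
\]
We may exchange $B$ and $\widetilde B$. Since $\sum_{i\leqslant k}\beta_i=\min_t\{kt+\tr(B-t)_+\}$, we obtain
\begin{equation}\label{kyfan}
|\Phi(B)-\Phi(\widetilde B)|\leqslant b^2\sup_t\big|\tr(B-t)_+-\tr(\widetilde B-t)_+\big|.
\end{equation}

Let $N_U(x)$ be the number of eigenvalues of $C+UU'$ above $x$, minus the same number for $C$. By interlacing, $0\leqslant N_U\leqslant n$, and $N_U$ vanishes outside $[0,2M_1]$. For absolutely continuous $\varphi$,
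\[
\tr\varphi(C+UU')-\tr\varphi(C)=\int N_U\,d\varphi .
\]
By \eqref{kyfan}, it suffices to show that $|\int_t^{2M_1}(N_U-N_V)\,dx|\leqslant\delta/b^2$ for all $t\in[0,2M_1]$.

The indicators of the intervals $[t,2M_1]$ form a compact subset of $L^1[0,2M_1]$. Hence there are finitely many polynomials such that each indicator is within $\delta/(2nb^2)$ of one of them. Let $j_0$ be their largest degree. For $j\leqslant j_0$,
\[
(j+1)\int x^jN_U\,dx=\tr(C+UU')^{j+1}-\tr C^{j+1}
\]
is a sum of $2^{j+1}-1$ traces of products of the $n\times n$ matrices $U'C^iU$, $i\leqslant j$. For small $\eta$, the integral of $N_U-N_V$ against each of our polynomials is thus at most $\delta/(2b^2)$ in absolute value. Since $|N_U-N_V|\leqslant n$, the claim follows.
\end{proof}

\subsection{Gaussian approximation of the predictive distribution}\label{sec-gauss}

In this subsection $Q$ is drawn from $H_d$. Fix a step $\tau=h/m\leqslant1$, with $m$ an integer, and an integer $n\geqslant2$. Let $\widetilde X$ solve \eqref{sde} on $[T,\infty)$ with the same noise $W$, from a point $\widetilde X_T\sim\mu_Q$ that is independent of $X$ given $Q$. For $1\leqslant k\leqslant n$ put
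\[
y_k=X_{T+k\tau},\qquad \widetilde y_k=\widetilde X_{T+k\tau}.
\]
So $y$ continues the observed path, while $\widetilde y$ comes from a copy that is independent of $X_{(T)}$ given $Q$. We have
\begin{equation}\label{coupling}
y_k=e^{-k\tau Q}X_T+Z_k,\qquad \widetilde y_k=e^{-k\tau Q}\widetilde X_T+Z_k,
\end{equation}
where, given $Q$, the vectors $Z_k$ are centered and independent of $(X_{(T)},\widetilde X_T)$. Let $f$ and $\widetilde f$ be the conditional densities of $y$ and $\widetilde y$ given $X_{(T)}$.

For $\varepsilon>0$, divide $\R_+$ into finitely many intervals $I$. We require that their positive endpoints are not atoms of $\bk$, and that those meeting $[0,M]$ have length at most $\varepsilon$. Let $P_I$ be the spectral projection of $C_T$ on $I$. Put $\nu_I=\kappa(I\times\cdot)/\bk(I)$, or $\nu_I=F$ if $\bk(I)=0$, and
\[
\Gamma_I=\big(c_{\nu_I}((k-l)\tau)\big)_{1\leqslant k,l\leqslant n}.
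\]
The formula for the spectral density of a first-order autoregression gives $\Gamma_I\geqslant(2b)^{-1}\tanh(a\tau/2)\,\Id$. Thus $\|\Gamma_I^{-1}\|\leqslant K_\tau$ for every $n$.

Let $\bar f$ be the centered Gaussian density on $(\R^d)^n$ with covariance $\sum_I\Gamma_I\otimes P_I$, and let $\bar y$ have conditional density $\bar f$ given $X_{(T)}$. Under $\bar f$ the principal components are independent, and those with eigenvalue in $I$ have covariance $\Gamma_I$.

\begin{lemma}\label{lem-quad}
Let $A_I$ be fixed symmetric $n\times n$ matrices and $\cA(y)=\sum_I\sum_{k,l}(A_I)_{kl}\,y_k'P_Iy_l$. Then $d^{-1}\E\cA(\widetilde y)$ and $d^{-1}\E\cA(\bar y)$ both tend to $\sum_I\bk(I)\tr(A_I\Gamma_I)$. If $0\leqslant A_I\leqslant\Gamma_I^{-1}$ for all $I$, then also $|\E\cA(y)-\E\cA(\widetilde y)|\leqslant K_\tau d$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop-kappa}, $d^{-1}\E\tr(P_I\varphi(Q))\to\bk(I)\int\varphi\,d\nu_I$ for continuous $\varphi$. This gives the two limits. For the last assertion, insert \eqref{coupling}. The cross terms have mean zero and the terms $\cA(Z)$ cancel. Each remaining term has mean between $0$ and $K_\tau d\sum_ke^{-2ak\tau}$.
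\end{proof}

\begin{proposition}\label{prop-entropy}
For every $\tau$ and $n$ as above, if $\varepsilon$ is small enough, then
\[
\varlimsup\,d^{-1}\E D(f\|\bar f)\leqslant K_\tau+K\tau^2n,\qquad
\varlimsup\,d^{-1}\E D(\widetilde f\|\bar f)\leqslant K_\tau+K\tau^2n .
\]
The constants do not depend on $n$ or $\varepsilon$.
\end{proposition}

\begin{proof}
\emph{Step 1: the form of $f$ and $\widetilde f$.} The transition density from $x$ to $z$ in time $\tau$ has negative logarithm
\[
c_d+(z-x)'\frac{Q}{2\sinh\tau Q}(z-x)+x'B_\tau x+z'B_\tau z+\tfrac12(z'Qz-x'Qx),
\]
where $B_\tau=\frac Q2\tanh\frac{\tau Q}2$ and $c_d$ is constant on $\cO_d$. In operator norm,
\[
\Big\|\frac{Q}{2\sinh\tau Q}-\frac{\Id}{2\tau}\Big\|\leqslant K\tau,\qquad \Big\|B_\tau-\frac{\tau Q^2}4\Big\|\leqslant K\tau^3.
\]
Given $Q$ and $X_{(T)}$, the log-densities of $y_1$ and of $\widetilde y_1$ at a point $z_1$ are at most $K_\tau(d+|X_T|^2+|z_1|^2)$ in absolute value. We add the other $n-1$ transitions and integrate against the posterior law given by \eqref{lik}. All the bounds are uniform on $\cO_d$. So, for every $z\in(\R^d)^n$,
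\begin{equation}\label{form}
|\log f(z)-\Lambda(z)|\leqslant\cE(z),\qquad|\log\widetilde f(z)-\Lambda(z)|\leqslant\cE(z),
\end{equation}
where
\begin{align*}
\Lambda(z)&=-(n-1)c_d-\frac1{2\tau}\sum_{k=2}^n|z_k-z_{k-1}|^2+\Phi\Big(TC_T+\tau\sum_{k=1}^nz_kz_k'\Big)-\Phi(TC_T),\\
\cE(z)&=K_\tau\big(d+|X_0|^2+|X_T|^2+|z_1|^2+|z_n|^2\big)+K\tau\sum_{k=2}^n|z_k-z_{k-1}|^2+K\tau^3\sum_{k=1}^n|z_k|^2.
\end{align*}
For $z=y,\widetilde y,\bar y$ we have $\E|z_k|^2\leqslant d/(2a)$ and $\E|z_k-z_{k-1}|^2\leqslant\tau d$. Hence $\E\cE(z)\leqslant(K_\tau+K\tau^2n)d$ in all three cases.

\emph{Step 2: from $y$ to $\widetilde y$.} The increments of $y$ and of $\widetilde y$ have the same law. By \eqref{coupling}, $\E\|y_ky_k'-\widetilde y_k\widetilde y_k'\|_1\leqslant Kde^{-ak\tau}$. Then \eqref{lip} gives $\E\Lambda(y)\leqslant\E\Lambda(\widetilde y)+Kd$.

\emph{Step 3: from $\widetilde y$ to $\bar y$.} Let $U$ and $V$ have columns $\sqrt{\tau/T}\,\widetilde y_k$ and $\sqrt{\tau/T}\,\bar y_k$. Given $(Q,X_{(T)})$, on the event $\|C_T\|\leqslant M$, the entries of $U'C_T^jU$ and $V'C_T^jV$ are Gaussian quadratic forms with variance $O(1/d)$. By Proposition~\ref{prop-kappa}, in probability,
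\begin{align*}
(U'C_T^jU)_{kl}&\to\tau\gamma\int x^j\,c_{\delta_q}((k-l)\tau)\,\kappa(dx,dq),\\
(V'C_T^jV)_{kl}&\to\tau\gamma\sum_Ic_{\nu_I}((k-l)\tau)\int_Ix^j\,\bk(dx).
\end{align*}
The two limits differ by at most $\tau\gamma/(2a)$ times the largest oscillation of $x^j$ on a set $I\cap[0,M]$.

Apply Lemma~\ref{lem-spherical} with $\delta=\gamma/2$ and $M_1=M+1+\tau\gamma n/(2a)$. For small $\varepsilon$, with probability tending to one, the terms involving $\Phi$ in $\Lambda(\widetilde y)$ and $\Lambda(\bar y)$ differ by at most $d$. By \eqref{lip} their difference is $O(d)$ in $L^2$, so the exceptional event contributes $o(d)$. The means of the terms involving increments differ by $o(d)$, by Lemma~\ref{lem-quad}. Hence $\E\Lambda(\widetilde y)\leqslant\E\Lambda(\bar y)+d+o(d)$.

\emph{Step 4: conclusion.} Since $D(\bar f\|f)\geqslant0$, we have $\E\log f(\bar y)\leqslant\E\log\bar f(\bar y)$. Combining this with \eqref{form} and Steps~2 and~3 gives
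\[
\max\big\{\E\log f(y),\ \E\log\widetilde f(\widetilde y)\big\}\leqslant\E\log\bar f(\bar y)+(K_\tau+K\tau^2n)d+o(d).
\]
Up to a function of $X_{(T)}$, $-2\log\bar f$ is the form of Lemma~\ref{lem-quad} with $A_I=\Gamma_I^{-1}$. So $\E\log\bar f(\bar y)$ is within $K_\tau d+o(d)$ of both $\E\log\bar f(y)$ and $\E\log\bar f(\widetilde y)$.
\end{proof}

\subsection{Lower bound and asymptotic efficiency}

We now turn the entropy estimate into a bound at the single time $T$. Combining the chain rule with the monotonicity of Bayes risks is a standard device in universal prediction; see for instance \citet{han2021}.

\begin{theorem}\label{thm-lower}
Under Assumption~\ref{hyp}, for every diffuse sequence of priors $\pi_d$,
\[
\varliminf\ \inf_p\int R_T(p,Q)\,\pi_d(dQ)\geqslant R^*,\qquad
\varliminf\ \inf_\Pi\int L_T(\Pi,Q)\,\pi_d(dQ)\geqslant L^*.
\]
\end{theorem}

\begin{proof}
Let $\P^\pi$ and $\P$ be the laws of $X$ under the priors $\pi_d$ and $H_d$. Fix $\tau=h/m$ and an integer $J\geqslant2$. Take $n=Jm$, and $\varepsilon$ as in Proposition~\ref{prop-entropy}.

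\emph{Step 1: choice of a starting time.} Let $D_t$ be the relative entropy of the law of $X_{(t)}$ under $\P^\pi$ with respect to its law under $\P$. It increases with $t$ and is at most $D(\pi_d\|H_d)=o(d^2)$. Choose positive integers $k_d=o(d)$ such that $D(\pi_d\|H_d)/k_d=o(d)$. Among the $k_d$ consecutive intervals of length $Jh$ that follow $T$, there is one, $[T_1,T_1+Jh]$, for which
\begin{equation}\label{pigeon}
D_{T_1+Jh}-D_{T_1}=o(d).
\end{equation}
Since $d/T_1\to\gamma$, we may use Section~\ref{sec-gauss} with $T_1$ in place of $T$. The measure $\kappa$ is unchanged.

\emph{Step 2: passage to continuous time.} Given $X_{(T_1)}$, let $\bar\P$ be the law of the path on $[T_1,T_1+Jh]$ constructed as follows. It starts at $X_{T_1}$, its values at the times $T_1+k\tau$ are drawn from $\bar f$, and these are joined by independent Brownian bridges.

Consider one step of a coordinate with eigenvalue $q$, given its stationary starting point. The mean relative entropy of its path with respect to Wiener measure is $\tau q/4$. That of its endpoint is at least $(1-e^{-\tau q})^2/(4q\tau)\geqslant\tau q(1-\tau q)/4$. The bridge therefore has mean relative entropy at most $\tau^2b^2/4$ with respect to the Brownian bridge. Summing over coordinates and steps gives at most $\tau^2b^2nd/4$. By convexity, this bound persists when $Q$ is integrated out. The chain rule and Proposition~\ref{prop-entropy} now give
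\begin{equation}\label{path}
\E D\big(\P(\cdot\mid X_{(T_1)})\,\big\|\,\bar\P\big)\leqslant(K_\tau+K\tau^2n)d+o(d).
\end{equation}

The left side is the mean of $\log(d\P(\cdot\mid X_{(T_1)})/d\bar\P)$. This function of the path is invariant under $X\mapsto OX$, so it has the same mean under every $\P_Q$, $Q\in\cO_d$, and hence under $\P^\pi$. Adding \eqref{pigeon} to that mean shows that \eqref{path} also holds with $\E^\pi,\P^\pi$ in place of $\E,\P$.

For $0\leqslant j<J$ put $t_j=T_1+jh$. Let $\Pi_j$ and $\bar\Pi_j$ be the conditional laws of $X_{t_j+h}=y_{(j+1)m}$ given $X_{(t_j)}$, under $\P^\pi$ and $\bar\P$ respectively. By the chain rule,
\begin{equation}\label{chain}
\sum_{j<J}\E^\pi D(\Pi_j\|\bar\Pi_j)\leqslant(K_\tau+K\tau^2n)d+o(d).
\end{equation}

\emph{Step 3: the risks of $\bar\Pi_j$.} For $\xi\sim\cN(0,\Gamma_I)$ write
\[
\xi_{(j+1)m}-\E(\xi_{(j+1)m}\mid\xi_1,\dots,\xi_{jm})=\ell_{j,I}'\xi .
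\]
These residuals are uncorrelated, and their variances $v_{j,I}$ lie between $v(\nu_I)$ and $1/(2a)$. By Bessel's inequality,
\[
2a\sum_j\ell_{j,I}\ell_{j,I}'\leqslant\sum_jv_{j,I}^{-1}\,\ell_{j,I}\ell_{j,I}'\leqslant\Gamma_I^{-1}.
\]
We have $\bar\Pi_j=\cN(\bar p_j,V_j)$, where
\[
V_j=\sum_Iv_{j,I}P_I,\qquad y_{(j+1)m}-\bar p_j=\sum_I\sum_k(\ell_{j,I})_k\,P_Iy_k .
\]
Apply Lemma~\ref{lem-quad} to the two matrices in Bessel's inequality. By invariance, the expectations are the same under $\P^\pi$ as under $\P$. Identifying $\bar\Pi_j$ with its density, we get
\begin{align}
d^{-1}\sum_{j<J}\E^\pi|X_{t_j+h}-\bar p_j|^2&\geqslant J\sum_I\bk(I)\,v(\nu_I)-K_\tau-o(1),\label{risk1}\\
-d^{-1}\sum_{j<J}\E^\pi\log\bar\Pi_j(X_{t_j+h})&\geqslant\frac J2\sum_I\bk(I)\log\big(2\pi e\,v(\nu_I)\big)-K_\tau-o(1).\label{risk2}
\end{align}
By Jensen's inequality, $\sum_I\bk(I)\Psi(\nu_I)\geqslant\int\Psi(\kappa_x)\,\bk(dx)$ for $\Psi=v$ and $\Psi=\log v$.

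\emph{Step 4: conclusion.} Under $\P^\pi$, let $\mathcal M(t)$ be the least mean squared error of prediction of $X_{t+h}$ from $X_{(t)}$. Let $\mathcal H(t)$ be the conditional differential entropy of $X_{t+h}$ given $X_{(t)}$. Since $\P^\pi$ is stationary, both are nonincreasing in $t$.

The Bayes predictor at time $t_j$ is the mean of $\Pi_j$. By Pythagoras' theorem and \eqref{talagrand},
\[
\mathcal M(T)\geqslant\mathcal M(t_j)\geqslant\E^\pi|X_{t_j+h}-\bar p_j|^2-a^{-1}\E^\pi D(\Pi_j\|\bar\Pi_j).
\]
Likewise,
\[
\mathcal H(T)\geqslant\mathcal H(t_j)=-\E^\pi\log\bar\Pi_j(X_{t_j+h})-\E^\pi D(\Pi_j\|\bar\Pi_j).
\]
Average over $j$ and use \eqref{chain}--\eqref{risk2}. Since $\tau^2n/J=\tau h$, the error per coordinate is $K_\tau/J+K\tau+o(1)$. Letting $d\to\infty$, then $J\to\infty$, then $\tau\to0$, we obtain
\[
\varliminf\frac{\mathcal M(T)}d\geqslant\int v(\kappa_x)\,\bk(dx),\qquad
\varliminf\frac{\mathcal H(T)}d\geqslant\frac12\int\log\big(2\pi e\,v(\kappa_x)\big)\,\bk(dx).
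\]
The two infima in the theorem are equal to
\[
d^{-1}\Big(\mathcal M(T)-\sum_iv(\delta_{q_i})\Big)\quad\text{and}\quad d^{-1}\Big(\mathcal H(T)-\tfrac12\sum_i\log\big(2\pi e\,v(\delta_{q_i})\big)\Big),
\]
and the result follows.
\end{proof}

In fixed dimension, superefficiency is confined to a null set of parameters \citep{lecam1953}. Here it is confined to an exponentially small set.

\begin{corollary}
Under Assumption~\ref{hyp}, for every $\delta>0$ there is $c>0$ such that, for all large $d$ and every predictor $p$,
\[
H_d\big\{Q:\ R_T(p,Q)\leqslant R^*-\delta\big\}\leqslant e^{-cd^2}.
\]
\end{corollary}

\begin{proof}
Otherwise, along a subsequence, there are predictors for which this set has measure $e^{-o(d^2)}$. Conditioning $H_d$ on it gives diffuse priors that contradict Theorem~\ref{thm-lower}.
\end{proof}

\begin{remark}
For $\delta<R^*$ the exponent $d^2$ cannot be improved. The predictor $e^{-hQ_d}X_T$ has risk at most $K\varepsilon^2$ at $OQ_dO'$ when $\|O-\Id\|\leqslant\varepsilon\leqslant1$. By a volume comparison, these $O$ have Haar measure at least $(\varepsilon/3)^{d^2}$.
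\end{remark}

These results justify the following notion of efficiency.

\begin{definition}
A sequence of predictors $p$ is \emph{asymptotically efficient} if $\sup_{Q\in\cO_d}R_T(p,Q)\to R^*$.
\end{definition}

\subsection{Ornstein--Uhlenbeck process with two relaxation rates}

The drift in the example of \citet{onzon2013} is $\alpha\,\Id+\beta A$, where $A$ exchanges the two coordinates. Let $d$ be even, let $\alpha>\beta>0$, and let $A$ be an unknown symmetric matrix with $A^2=\Id$ and $\tr A=0$. These drifts form one orbit, with $F=\frac12(\delta_a+\delta_b)$, $a=\alpha-\beta$ and $b=\alpha+\beta$.

Then $\kappa_x=\theta\delta_a+(1-\theta)\delta_b$ for some $\theta=\theta(x)$. The Fourier transform of $c_{\kappa_x}$ is
\[
\frac{\omega^2+\eta^2}{(\omega^2+a^2)(\omega^2+b^2)},\qquad \eta=\big(\theta b^2+(1-\theta)a^2\big)^{1/2}.
\]
Spectral factorization gives
\[
v(\kappa_x)=\int_0^h\psi(t)^2dt,\qquad\psi(t)=\frac{(\eta-a)e^{-at}+(b-\eta)e^{-bt}}{b-a}.
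\]
The corresponding forecast of a principal component $\xi$ with eigenvalue $x$ is
\[
\psi(h)\,\xi_T+\frac{(\eta-a)(b-\eta)(e^{-ah}-e^{-bh})}{b-a}\int_0^\infty e^{-\eta s}\xi_{T-s}\,ds .
\]
The second term vanishes only for $\theta\in\{0,1\}$. Its rate $\eta$ is otherwise not an eigenvalue of $Q$.

\section{Limits of the risks}\label{sec-limits}

\subsection{The principal component predictor}

We estimate the eigenvectors and the coefficients on separate parts of the path, as \citet{lam2016} does for covariance matrices. For large $T$ put $S=T-3\sqrt T$ and $N=\lceil\log T\rceil$. From now on $u_1,\dots,u_d$ is a measurable orthonormal eigenbasis of $C_S$, with associated $x_i$ and $\nu_i$. Let
\[
\xi_i(t)=u_i'X_t,\qquad z_i(t)=\big(\xi_i(t-k/\sqrt N)\big)_{0\leqslant k<N}.
\]
For each $i$ we fit a ridge autoregression,
\[
\widehat v_i=\frac1N+\min_{\phi}\Big\{\frac1{\sqrt T}\int_{T-h-\sqrt T}^{T-h}\big(\xi_i(t+h)-\phi'z_i(t)\big)^2dt+\frac{|\phi|^2}N\Big\},
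\]
and call the minimizer $\widehat\phi_i$. We define
\[
\widehat p=\sum_i\big(\widehat\phi_i'z_i(T)\big)u_i,\qquad\widehat V=\sum_i\widehat v_iu_iu_i',\qquad\widehat\Pi=\cN(\widehat p,\widehat V).
\]
The same fit with $\xi_i(t)$ in place of $z_i(t)$ gives scalars $\widehat\phi_i^{\,0}$. We put $\widehat r(x)=\sum_i\widehat\phi_i^{\,0}u_iu_i'x$.

\begin{theorem}\label{thm-upper}
Under Assumption~\ref{hyp}, the predictor $\widehat p$ is asymptotically efficient. Moreover,
\[
\sup_{Q\in\cO_d}L_T(\widehat\Pi,Q)\to L^*,\qquad\varlimsup\sup_{Q\in\cO_d}\rho_T(\widehat r,Q)\leqslant\rho^*.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm-lower}, only upper bounds are needed. We prove them along an arbitrary sequence $Q\in\cO_d$.

\emph{Step 1: reduction to population coefficients.} Call a random variable or vector \emph{small} if, for each $s\geqslant1$, its $L^s$ norm is $O(N^kT^{-1/4})$ for some $k$, uniformly in $i$.

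Define $\widetilde X$ as in Section~\ref{sec-gauss}, but starting at time $S$, and form $\widetilde\xi_i,\widetilde z_i$ from it. All the times used in the fit and the forecast exceed $S+\sqrt T$. At these times $X_t-\widetilde X_t$ is $O(\sqrt d\,e^{-a\sqrt T})$ in every $L^s$. Given $X_{(S)}$, the process $\widetilde\xi_i$ is stationary and Gaussian, with covariance $c_{\nu_i}(t)\leqslant e^{-a|t|}/(2a)$. Its empirical second moments over a period $\sqrt T$ have variance $O(T^{-1/2})$. All $L^s$ norms are equivalent on the second Wiener chaos. So each empirical moment in the fit differs from the corresponding value of $c_{\nu_i}$ by a small quantity.

Let $v_i$ and $\phi_i$ be defined like $\widehat v_i$ and $\widehat\phi_i$, with these values in place of the empirical moments. Comparison with $\phi=0$ gives $v_i\leqslant1+1/(2a)$ and $|\phi_i|^2\leqslant N/(2a)$. Let $\Gamma$ be the covariance matrix of the regressors and $c$ their covariance with the response, with empirical versions $\widehat\Gamma\geqslant0$ and $\widehat c$. Then
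\[
\widehat\phi_i-\phi_i=(\widehat\Gamma+N^{-1}\Id)^{-1}\big(\widehat c-c-(\widehat\Gamma-\Gamma)\phi_i\big)
\]
is small. Since $v_i=N^{-1}+c_{\nu_i}(0)-c'\phi_i$, with the same formula for $\widehat v_i$, the difference $\widehat v_i-v_i$ is small. As $\widehat v_i,v_i\geqslant1/N$, so are $\log\widehat v_i-\log v_i$ and $1/\widehat v_i-1/v_i$.

By H\"older's inequality, $u_i'(X_{T+h}-\widehat p)$ differs by a small quantity from $\widetilde\xi_i(T+h)-\phi_i'\widetilde z_i(T)$. Given $X_{(S)}$, the latter is centered Gaussian with variance at most $v_i$. Therefore
\begin{equation}\label{upper}
\begin{split}
d^{-1}\E|X_{T+h}-\widehat p|^2&\leqslant d^{-1}\sum_i\E v_i+o(1),\\
-d^{-1}\E\log\widehat\Pi(X_{T+h})&\leqslant(2d)^{-1}\sum_i\E\log(2\pi e\,v_i)+o(1).
\end{split}
\end{equation}

\emph{Step 2: passage to the limit.} Fix a filter $\alpha$ and round its lags to the grid $k/\sqrt N$. This changes $e_\alpha$ by $o(1)$, uniformly on $[a,b]$, and the ridge penalty tends to zero. Hence $v_i\leqslant\int e_\alpha\,d\nu_i+o(1)$, with a deterministic error that does not depend on $i$.

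Let $(\Psi,\psi_i)$ be $(v,v_i)$ or $(\log v,\log v_i)$. In the representation \eqref{inf} we then have $\psi_i\leqslant\int e_k\,d\nu_i+o(1)$ for each $k$. Given $\delta>0$, choose $k_0$ such that
\[
\int\min_{k\leqslant k_0}\Big(\int e_k\,d\kappa_x\Big)\bk(dx)\leqslant\int\Psi(\kappa_x)\,\bk(dx)+\delta .
\]
Partition $\R_+$ according to the first index $k$ that attains the minimum. Approximate the indicators of this partition in $L^1(\bk)$ by continuous functions $\chi_k\geqslant0$ with $\sum_{k\leqslant k_0}\chi_k=1$. If the approximation is close enough, Proposition~\ref{prop-kappa}, applied at time $S$, gives
\[
\varlimsup\frac1d\sum_i\E\psi_i\leqslant\lim\E\int\sum_{k\leqslant k_0}\chi_k(x)e_k(q)\,\widehat\kappa_S(dx,dq)\leqslant\int\Psi(\kappa_x)\,\bk(dx)+2\delta .
\]
Let $\delta\to0$, insert the result in \eqref{upper}, and subtract the variance or the entropy of the innovation $X_{T+h}-e^{-hQ}X_T$. This proves the claims on $\widehat p$ and $\widehat\Pi$.

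For $\widehat r$, let $Y$ be an independent stationary copy of $X$. Then
\[
\E|Y_h-\widehat r(Y_0)|^2=d\,\rho_T(\widehat r,Q)+\sum_iw(\delta_{q_i}).
\]
Both steps apply to the left side, with the single lag $0$ and $\Psi=w$.
\end{proof}

\subsection{Minimax and convolution theorems}

Theorems~\ref{thm-lower} and~\ref{thm-upper} prove \eqref{main}. Since $\widehat p$ does not depend on the orbit, it is also minimax over unions of orbits.

\begin{corollary}\label{cor-minimax}
Let $d/T\to\gamma\in(0,\infty)$. Let $\Theta_d$ be nonempty sets of symmetric matrices with spectrum in $[a,b]$, invariant under orthogonal conjugation. Then
\[
\sup_{Q\in\Theta_d}R_T(\widehat p,Q)-\inf_p\sup_{Q\in\Theta_d}R_T(p,Q)\to0 .
\]
The same holds for $\widehat\Pi$ and $L_T$.
\end{corollary}

\begin{proof}
Choose $Q_d\in\Theta_d$ at which the risk of $\widehat p$ is within $1/d$ of its supremum. Every subsequence has a further subsequence that satisfies Assumption~\ref{hyp}. Along it the first term is at most $R^*+o(1)$. The second is at least $R^*-o(1)$, because $\cO_d\subset\Theta_d$. The argument for $L_T$ is identical.
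\end{proof}

The next result writes the error of any predictor as a Gaussian term, plus a term of its own, plus a negligible remainder.

\begin{theorem}\label{thm-conv}
Under Assumption~\ref{hyp}, let $Q$ be drawn from a diffuse sequence of priors. On an extension of the probability space there are $Z\sim\cN(0,\Id)$, independent of $X_{(T)}$, and a vector $\epsilon$ with $\E|\epsilon|^2=o(d)$, such that for every predictor $p$
\[
X_{T+h}-p=\widehat V^{1/2}Z+(\widehat p-p)+\epsilon .
\]
Consequently, for all even, convex, $1$-Lipschitz functions $\ell_d:\R^d\to\R_+$,
\[
\E\,\ell_d\Big(\frac{X_{T+h}-\widehat p}{\sqrt d}\Big)\leqslant\inf_p\E\,\ell_d\Big(\frac{X_{T+h}-p}{\sqrt d}\Big)+o(1).
\]
\end{theorem}

\begin{proof}
Let $\Pi^\pi$ be the conditional law of $X_{T+h}$ given $X_{(T)}$. Then
\[
d^{-1}\E D(\Pi^\pi\|\widehat\Pi)=\int\big(L_T(\widehat\Pi,Q)-L_T(\Pi^\pi,Q)\big)\,\pi_d(dQ),
\]
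which tends to zero by Theorems~\ref{thm-lower} and~\ref{thm-upper}. Since the differences $\widehat v_i-v_i$ are small, a union bound with eighth moments shows that $\|\widehat V\|\leqslant2+1/(2a)$ with probability tending to one.

On this event, couple $X_{T+h}$ and $Z$ as in \eqref{talagrand}, conditionally on $X_{(T)}$. Its contribution to $\E|\epsilon|^2$ is $o(d)$. On the complement, draw $Z$ independently. The coordinates $u_i'\epsilon$ are bounded in $L^4$, by Step~1 of the proof of Theorem~\ref{thm-upper}. So the complement also contributes $o(d)$.

For the last assertion, dropping $\epsilon$ changes each expected loss by $o(1)$, uniformly in $p$. Given $X_{(T)}$, the function $z\mapsto\E\,\ell_d((\widehat V^{1/2}Z+z)/\sqrt d)$ is even and convex. It is therefore least at $z=0$.
\end{proof}

\subsection{The gap between QEP and QER}

\begin{theorem}\label{thm-gap}
Under Assumption~\ref{hyp}, $\inf_r\sup_{Q\in\cO_d}\rho_T(r,Q)\to\rho^*$. If $F$ is a point mass, then $R^*=\rho^*=0$. Otherwise $0<R^*<\rho^*$.
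\end{theorem}

\begin{proof}
\emph{The minimax QER.} The upper bound is in Theorem~\ref{thm-upper}. For the lower bound we use Section~\ref{sec-gauss} with $n=Jlm$, where $l$ is a large integer. Consider the pairs
\[
(\widetilde y_{jlm+1},\ \widetilde y_{jlm+m+1}),\qquad0\leqslant j<J.
\]
Let $\widetilde f_*$ and $\bar f_*$ be their joint densities under $\widetilde f$ and $\bar f$. Let $\widetilde f_1$ and $\bar f_1$ be the densities of a single pair, which by stationarity do not depend on $j$. Superadditivity gives
\[
J\,\E D(\widetilde f_1\|\bar f_1)\leqslant\E D(\widetilde f_*\|\bar f_1^{\otimes J})=\E D(\widetilde f_*\|\bar f_*)+\E\log\frac{\bar f_*}{\bar f_1^{\otimes J}}(\widetilde y).
\]
The first term on the right is bounded by Proposition~\ref{prop-entropy}.

Let $\Gamma_I^*$ be the submatrix of $\Gamma_I$ indexed by the pairs, and $\Gamma_I^\circ$ its $2\times2$ block diagonal part. By Lemma~\ref{lem-quad}, the second term divided by $d$ tends to $\sum_I\bk(I)\,D(\cN(0,\Gamma_I^*)\|\cN(0,\Gamma_I^\circ))$. We have $\|(\Gamma_I^\circ)^{-1}\|\leqslant K$ and $\|\Gamma_I^*-\Gamma_I^\circ\|\leqslant Ke^{-alh}$. For large $l$ this limit is thus at most $KJe^{-alh}$, and
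\begin{equation}\label{pair}
\varlimsup\,d^{-1}\E D(\widetilde f_1\|\bar f_1)\leqslant K_\tau/J+K\tau l+Ke^{-alh}.
\end{equation}

Under $\bar f_1$, the second member of the pair, given that the first equals $x$, is Gaussian. Its covariance is at most $\Id/(2a)$ and its mean is $Bx$, where $B=\sum_I(c_{\nu_I}(h)/c_{\nu_I}(0))P_I$. The chain rule, Pythagoras' theorem and \eqref{talagrand} give, for every estimator $r$,
\[
\E|\widetilde y_{m+1}-r(\widetilde y_1)|^2\geqslant\E|\widetilde y_{m+1}-B\widetilde y_1|^2-a^{-1}\E D(\widetilde f_1\|\bar f_1).
\]
The left side equals $d\int\rho_T(r,Q)\,H_d(dQ)+\sum_iw(\delta_{q_i})$. By Lemma~\ref{lem-quad} and Jensen's inequality,
\[
d^{-1}\E|\widetilde y_{m+1}-B\widetilde y_1|^2\to\sum_I\bk(I)\,w(\nu_I)\geqslant\int w(\kappa_x)\,\bk(dx).
\]
The lower bound follows from \eqref{pair} on letting $J\to\infty$, then $\tau\to0$, then $l\to\infty$.

\emph{The measures $\kappa_x$.} If $F$ is a point mass, then $\kappa_x=F$ almost everywhere and both constants vanish. Suppose now that $F$ is not a point mass. We claim that $\kappa_x$ is not a point mass on a set of positive $\bk$-measure.

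Otherwise, for each $\delta>0$ there is a polynomial $\varphi$ with $\int(q-\varphi(x))^2d\kappa<\delta$. With probability tending to one we then have $\|Q-\varphi(C_T)\|_F^2\leqslant\delta d$ and $\|C_T\|\leqslant M$, so that $\|QC_T-C_TQ\|_F^2\leqslant4M^2\delta d$. Since the moments of $\|C_T\|$ are bounded, $d^{-1}\E\|QC_T-C_TQ\|_F^2\to0$. On the other hand, in an eigenbasis of $Q$, uniformly in $i\neq j$,
\[
\E(C_T)_{ij}^2=\frac1{T^2}\int_0^T\!\!\int_0^T\frac{e^{-(q_i+q_j)|t-s|}}{4q_iq_j}\,ds\,dt=\frac{1+o(1)}{2Tq_iq_j(q_i+q_j)} .
\]
Hence
\[
d^{-1}\E\|QC_T-C_TQ\|_F^2\to\frac\gamma2\iint\frac{(q-s)^2}{qs(q+s)}\,F(dq)F(ds)>0,
\]
a contradiction.

\emph{The strict inequalities.} It remains to prove that $\int v(\delta_q)\,\nu(dq)\leqslant v(\nu)\leqslant w(\nu)$, with both inequalities strict when $\nu$ is not a point mass.

The residual $\xi_h-\xi_0\,c_\nu(h)/c_\nu(0)$ has covariance $c_\nu(2h)-c_\nu(h)^2/c_\nu(0)$ with $\xi_{-h}$. If $\nu$ is not a point mass, this is positive by the Cauchy--Schwarz inequality. Adding the lag $h$ then lowers the error, so $v(\nu)<w(\nu)$.

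Next, write $\E_q$ for expectation when $\xi$ has covariance $c_{\delta_q}$. The Markov property and the inequality $(q^2+\omega^2)^{-1}\geqslant(b^2+\omega^2)^{-1}$ between spectral densities give
\[
e_\alpha(q)-v(\delta_q)=\E_q\big(\alpha(\xi)-e^{-hq}\xi_0\big)^2\geqslant\E_b\big(\alpha(\xi)-e^{-hq}\xi_0\big)^2 .
\]
Integrating in $q$ and minimizing over $\alpha$ yields
\[
v(\nu)-\int v(\delta_q)\,\nu(dq)\geqslant\frac{\operatorname{Var}_\nu(e^{-hq})}{2b},
\]
which completes the proof.
\end{proof}

In fixed dimension, \citet{onzon2013} compares the QEP with the QER by discarding a final stretch of the path when estimating the parameter. This costs nothing there. In the present regime, no plug-in predictor of that kind is efficient.

\begin{corollary}
Under Assumption~\ref{hyp}, suppose that $F$ is not a point mass. Let $0\leqslant T_0\leqslant T$ with $T-T_0\to\infty$, and let $\widehat Q$ be any symmetric positive semidefinite estimator based on $X_{(T_0)}$. Then
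\[
\varliminf\sup_{Q\in\cO_d}R_T\big(e^{-h\widehat Q}X_T,Q\big)\geqslant\rho^*>R^*.
\]
\end{corollary}

\begin{proof}
Start $\widetilde X$ at time $T_0$, and let $r(x)=e^{-h\widehat Q}x$. Then $\rho_T(r,Q)=d^{-1}\E_Q|(e^{-h\widehat Q}-e^{-hQ})\widetilde X_T|^2$. Both exponentials have norm at most one, and $|X_T-\widetilde X_T|\leqslant e^{-a(T-T_0)}|X_{T_0}-\widetilde X_{T_0}|$. Hence, uniformly on $\cO_d$,
\[
\big|R_T(r(X_T),Q)^{1/2}-\rho_T(r,Q)^{1/2}\big|\leqslant Ke^{-a(T-T_0)},
\]
and Theorem~\ref{thm-gap} applies.
\end{proof}

\end{document}
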